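# The Price of Purity in Online Quantum State Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of $n$-qubit states when every prediction must be pure. Yang, Jiang, Zhang, and Sun (2020) gave an algorithm with regret $O(L2^n\sqrt T)$ for convex $L$-Lipschitz losses. Unless the loss is affine, their bound concerns the expected prediction, which is a mixed state. We bound the loss of the pure states that are actually predicted, for all convex Lipschitz losses and adaptive adversaries. Let $T\ge n$ and $\kappa=\log_n\min\{T,2^n\}$. We give explicit algorithms whose regret against the best pure state is $O(L\sqrt{nT}\min\{\kappa,\sqrt\kappa\log n\})$, and we prove a lower bound of $\Omega(L\sqrt{\kappa nT})$. Hence pure predictions attain the optimal mixed-state rate $L\sqrt{nT}$ if and only if $T$ is polynomially bounded in $n$. For $T\ge2^n$ the minimax regret is $Ln\sqrt T$, up to a factor $O(\sqrt{\log n})$ in either direction. For smooth losses, including the square loss, the rate $\sqrt{nT}$ is attained at every horizon.

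## Introduction

Learning theory offers several ways around the exponential cost of describing a quantum state. Full tomography of $n$ qubits needs a number of copies polynomial in the dimension $d=2^n$. Predicting measurement outcomes is far cheaper, both in the PAC model (Aaronson 2007) and in shadow tomography (Aaronson 2018). Aaronson et al. (2018) let an adversary choose the measurements one at a time. For convex $L$-Lipschitz losses, their Regularized Follow-the-Leader (RFTL) algorithm has the optimal regret $O(L\sqrt{nT})$ over $T$ rounds.

RFTL predicts mixed states. Yang et al. (2020) asked for pure predictions and proposed a Follow-the-Perturbed-Leader algorithm. Their Theorem 2 bounds the regret of its *expected* prediction by $O(Ld\sqrt T)$. Their Theorem 3 transfers this bound to the actual predictions for the absolute loss with binary labels, which is affine. They left the dependence on $n$, and lower bounds, as open problems.

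For these two statements the optimal rate is already known. One can sample an eigenvector of the RFTL prediction (Warmuth and Kuzmin 2006) or use the rank-one sketch of Carmon et al. (2019). These methods control only the mean of the prediction. For a nonlinear convex loss, a random pure state can lose a constant more than its mean in every round.

For the loss actually paid, the best bounds we know follow from general theory. Exponential weights on a net gives $O(L\sqrt{dT\log T})$. The minimax theory of Rakhlin, Sridharan, and Tewari (2015) covers randomized play on non-convex sets, so the fat-shattering argument of Aaronson et al. (2018) gives $O(L\sqrt{nT}\log^{3/2}T)$. The chaining bounds of Block, Dagan, and Rakhlin (2021) reduce this to $O(L\sqrt{nT}\log T)$. The last two bounds are non-constructive. The known lower bound is $\Omega(L\sqrt{nT})$. In particular, Meyer et al. (2025) showed that pure and mixed states are equally hard when the learner sees the measurement before predicting.

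In this paper we nearly determine the minimax regret $\mathcal R$ of pure predictions in the protocol of Yang et al., where the two players move simultaneously. With $\kappa=\log_n\min\{T,d\}$ and absolute constants $c,C>0$, we prove

$$c\sqrt\kappa\ \le\ \frac{\mathcal R}{L\sqrt{nT}}\ \le\ C\min\{\kappa,\ \sqrt\kappa\log n\}.$$

First, we run RFTL over *ensembles* of pure states, regularized by the information in many copies of the state. Sampling from the ensemble gives regret $O(Ln\sqrt{T\log n})$ at every horizon.

Second, we replace sampling by a rounding procedure that uses superposition to imitate mixing. This gives the optimal regret $O(L\sqrt{nT})$ at all polynomial horizons.

Third, we show that this rate is impossible at every superpolynomial horizon, already for the absolute loss. Predicting pure states is therefore strictly harder than predicting mixed ones.

## Preliminaries

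**States and measurements.** A pure state is a unit vector $\psi\in\mathbb C^d$, and we write $\langle A\rangle_\psi=\psi^\dagger A\psi$. A two-outcome measurement is a matrix $0\preceq E\preceq I$. On $\psi$ it returns 1 with probability $\langle E\rangle_\psi$ and 0 otherwise. We fix a finite $\frac1{2T}$-net $\mathcal N$ of the unit sphere. An **ensemble** is a probability distribution on $\mathcal N$.

**Gaussian observations.** Identify $\mathbb C^d$ with $\mathbb R^{2d}$. An observation of strength $s$ is $Y=\sqrt s\,\psi+Z$, where $Z$ is standard Gaussian with density $\varphi$. By adding noise and rotating, one observation of strength at least $s'+s''$ simulates two independent observations of strengths $s'$ and $s''$.

When $\psi$ is drawn from an ensemble, let $a(Y)$ and $\Sigma(Y)$ be its posterior mean and real covariance matrix. Differentiating Bayes' formula gives $\nabla a=\sqrt s\,\Sigma$. We use two known identities. The first is the derivative of the mean square error (Payaró and Palomar 2009; see also Eldan 2020):

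$$\frac{\mathrm d}{\mathrm ds}\,\mathbb E\operatorname{Tr}\Sigma=-\mathbb E\operatorname{Tr}\Sigma^2.\tag{1}$$

The second is the second-order Stein formula (Bellec and Zhang 2021). For a smooth bounded vector field $g$ with bounded Jacobian,

$$\mathbb E\big(Z^{\mathsf T}g(Z)-\operatorname{div}g(Z)\big)^2=\mathbb E\|g(Z)\|^2+\mathbb E\operatorname{Tr}\big[(\nabla g(Z))^2\big].\tag{2}$$

**Experiments and Holevo information.** The **experiment** $(m,s)$ supplies $m$ copies of $\psi$ and an observation of strength $s$. It is only a mathematical device, and the learner consumes no physical copies. Its output is the classical-quantum state
$$\Omega_\psi(y)=\varphi(y-\sqrt s\,\psi)\,(\psi\psi^\dagger)^{\otimes m}.$$
Put $\Omega_\mu=\mathbb E_{\psi\sim\mu}\Omega_\psi$ and $D(\Omega\|\Omega')=\int\operatorname{Tr}\Omega(\ln\Omega-\ln\Omega')\,\mathrm dy$. The Holevo information $\chi(\mu)=\mathbb E_{\psi\sim\mu}D(\Omega_\psi\|\Omega_\mu)$ is continuous and concave in $\mu$. Expanding the logarithms gives

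$$\mathbb E_{\psi\sim\mu}D(\Omega_\psi\|\Omega')=\chi(\mu)+D(\Omega_\mu\|\Omega').\tag{3}$$

Taking $\Omega'$ to be $\varphi$ times the maximally mixed state on the symmetric subspace, we obtain

$$0\le\chi(\mu)\le\frac s2+\ln\binom{m+d-1}{m}\le\frac s2+mn.\tag{4}$$

**Statistics.** A statistic of an experiment is a bounded real random variable $h$ obtained from its output by measurement and classical processing. We write $\mathbb E_\mu$ for expectation when $\psi\sim\mu$. For $\theta>0$ and $D=D(\Omega_\nu\|\Omega_\mu)$,

$$\mathbb E_\mu h-\mathbb E_\nu h\le D/\theta+\tfrac\theta2(\mathbb E_\mu h^2+\mathbb E_\nu h^2),\tag{5}$$

$$\mathbb E_\mu h-\mathbb E_\nu h\le D/\theta+\theta\,\mathbb E_\mu h^2\qquad\text{if }\theta|h|\le1.\tag{6}$$

Indeed, the laws $P,Q$ of $h$ under $\nu,\mu$ satisfy $\mathrm{KL}(P\|Q)\le D$ by data processing. Inequality (5) follows from Cauchy–Schwarz and $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2\le\mathrm{KL}(P\|Q)$. Inequality (6) follows from $-\theta\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^{-\theta h}$ and $e^x\le1+x+x^2$ for $|x|\le1$.

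## Problem Description and Settings

In round $t$ the learner draws a pure state $\phi_t$. The adversary chooses a measurement $E_t$ and a convex $L$-Lipschitz function $\ell_t:[0,1]\to\mathbb R$. It knows the learner's strategy and all earlier rounds, but not the current draw. The learner then sees $E_t$ and $\ell_t$ and pays $f_t(\phi_t)$, where $f_t(\psi)=\ell_t(\langle E_t\rangle_\psi)$. We define

$$\mathrm{regret}_T=\sum_{t=1}^Tf_t(\phi_t)-\min_{\|\psi\|=1}\sum_{t=1}^Tf_t(\psi),$$

and $\mathcal R$ is the minimax value of its expectation.

For affine losses the best state is pure, so this is the regret in Theorem 3 of Yang et al. For general losses, sublinear regret against mixed states is impossible. To see this, take $\ell_t(x)=|x-\frac12|$ and $E_t=(I+P)/2$ for a uniformly random non-identity Pauli operator $P$. The state $I/d$ has no loss. Every pure state has $\sum_{P\ne I}\langle P\rangle^2=d-1$, so it loses at least $\frac1{2(d+1)}$ per round in expectation.

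Throughout, $T\ge n\ge2$, so that $\kappa\ge1$. All hidden constants are absolute. In the proofs we rescale to $L=1$, and in the upper bounds we subtract constants so that $\ell_t(0)=0$.

## Our Results

The first subsection gives the common framework of our algorithms. The next two apply it with two ways of turning an ensemble into a prediction. The last one contains the lower bounds.

### Regularized Follow-the-Leader over Ensembles

Choose finitely many experiments, with Holevo informations $\chi_j$ and weights $w_j>0$, and let $\Phi=\sum_jw_j\chi_j$. Write $D_j(\nu\|\mu)$ for $D(\Omega_\nu\|\Omega_\mu)$ in experiment $j$. A **rounding rule** assigns to each ensemble $\mu$ a distribution $\pi(\mu)$ on pure states.

> **Algorithm 1** RFTL over ensembles
>
> For $t=1,\dots,T$:
> 1. Let $\mu_t$ minimize $F_t(\mu)=\sum_{r<t}\mathbb E_\mu f_r-\Phi(\mu)/\eta$.
> 2. Predict a fresh sample $\phi_t\sim\pi(\mu_t)$.

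**Lemma 1.** *Suppose that for all ensembles $\mu,\nu$ and every loss $f$ available to the adversary,*

$$\mathbb E_{\pi(\mu)}f-\mathbb E_\nu f\le\varepsilon+\frac1\eta\sum_jw_jD_j(\nu\|\mu).\tag{7}$$

*Then Algorithm 1 has $\mathbb E[\mathrm{regret}_T]\le\max\Phi/\eta+\varepsilon T+1$.*

*Proof.* Let $\mu^\alpha=(1-\alpha)\mu_t+\alpha\nu$. Applying (3) to $\mu_t$ and to $\nu$, with $\Omega'=\Omega_{\mu^\alpha}$, gives
$$\chi_j(\mu^\alpha)\ge(1-\alpha)\chi_j(\mu_t)+\alpha\chi_j(\nu)+\alpha D_j(\nu\|\mu^\alpha).$$
Insert this in $F_t(\mu^\alpha)\ge F_t(\mu_t)$, divide by $\alpha$, and let $\alpha\to0$. By lower semicontinuity of relative entropy,
$$F_t(\nu)-F_t(\mu_t)\ge\frac1\eta\sum_jw_jD_j(\nu\|\mu_t).$$
For $\nu=\mu_{t+1}$, this and (7) yield $F_{t+1}(\mu_{t+1})-F_t(\mu_t)\ge\mathbb E_{\pi(\mu_t)}f_t-\varepsilon$.

Now sum over $t$. We have $F_1(\mu_1)=-\max\Phi/\eta$ and $F_{T+1}(\mu_{T+1})\le\min_{\psi\in\mathcal N}\sum_tf_t(\psi)$. Each $f_t$ is 2-Lipschitz on the sphere, so the restriction to $\mathcal N$ costs at most 1. The resulting inequality holds for every realized sequence of losses. Since $\mathbb E_{\pi(\mu_t)}f_t$ is the conditional expectation of $f_t(\phi_t)$ given the past and $f_t$, the lemma follows. □

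### Direct Sampling for Arbitrary Horizons

The simplest rule is $\pi(\mu)=\mu$. To verify (7), we write the loss as a telescoping sum of estimators that use more and more copies. This device, including the symmetrized differences in part (b), comes from multilevel Monte Carlo (Giles 2015).

**Theorem 1.** *With suitable parameters, Algorithm 1 with $\pi(\mu)=\mu$ has the following guarantees.*

*(a) For convex $L$-Lipschitz losses, $\mathbb E[\mathrm{regret}_T]=O(L\sqrt{\kappa nT}\log n)$. This is $O(Ln\sqrt{T\log n})$ for every $T$.*

*(b) If the losses also have $H$-Lipschitz derivatives, then $\mathbb E[\mathrm{regret}_T]=O((L+H)\sqrt{nT})$.*

*Proof.* Use the experiments $(2^{j+1},0)$ for $0\le j\le J=\lceil\log_2T\rceil$. Fix $E$ and let $z=\langle E\rangle_\psi$. Measuring copies of $\psi$ with $E$ gives independent Bernoulli$(z)$ outcomes. Let $X_j$ be the average of the first $2^j$ outcomes and $X_j'$ the average of the next $2^j$.

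(a) Put $v_j=2^{\max\{j-n,0\}/2}$ and $w_j=2^{-j}v_j$. By (4), each $j\le n$ contributes at most $2n$ to $\Phi$. For $j>n$, (4) gives $\chi_j\le d\ln(e+e2^{j+1}/d)\le d(j-n+3)$, so these levels contribute $O(1)$ in total. Hence $\max\Phi=O(n\kappa\log n)$.

Up to an additive constant, a convex 1-Lipschitz function on $[0,1]$ is an average of functions $|z-b|$ with $b\in[0,1]$. The distribution function of $b$ on $[0,1)$ is $(1+\ell'_+)/2$. It therefore suffices to prove (7) for $\ell(z)=|z-b|$.

Let $u=z-b$, $x_j=2^ju^2$ and $\lambda=1+\ln n$. Set $\sigma_j=\operatorname{sign}(X_j-b)$ if $|X_j-b|>2\sqrt{\lambda2^{-j}}$, and $\sigma_j=0$ otherwise. Set $\sigma_{-1}=0$. For fixed $\psi$, Hoeffding's inequality gives

$$\Pr(\sigma_j\ne0)\le2e^{-2\lambda}\ \text{ if }x_j\le\lambda,\qquad\Pr(\sigma_j\ne\operatorname{sign}u)\le e^{-x_j/2}\ \text{ if }x_j\ge16\lambda.$$

The variable $h_j=(\sigma_j-\sigma_{j-1})(X_j'-b)$ is a statistic of experiment $j$. Its two factors are independent given $\psi$. Thus $\sum_j\mathbb E[h_j\mid\psi]=u\,\mathbb E[\sigma_J\mid\psi]$, which lies between $|u|-8\sqrt{\lambda/T}$ and $|u|$. Moreover,
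$$\mathbb E[h_j^2\mid\psi]/w_j\le(4x_j+1)\Pr(\sigma_j\ne\sigma_{j-1})/v_j.$$
We sum this bound over three ranges.

- The indices with $x_j\le\lambda$, which include $j=0$, contribute at most $4(4\lambda+1)e^{-2\lambda}\sum_jv_j^{-1}=O(\lambda)$, because $\sum_jv_j^{-1}\le n+4$.
- At most five indices have $\lambda<x_j<32\lambda$, and each contributes $O(\lambda)$.
- The remaining indices contribute at most $\sum2(4x_j+1)e^{-x_j/4}=O(1)$.

Applying (5) to $h_j$ with $\theta=\eta/w_j$ and summing proves (7) with $\varepsilon=8\sqrt{\lambda/T}+O(\eta\lambda)$. Take $\eta=\sqrt{\kappa n/T}$ in Lemma 1.

(b) Put $w_j=2^{-3j/2}$, so that $\max\Phi=O(n)$. Let $h_0=\ell(X_1)$, and for $j\ge1$ let
$$h_j=\ell(X_{j+1})-\tfrac12\big(\ell(X_j)+\ell(X_j')\big).$$
Given $\psi$, the means of the $h_j$ add up to the mean of $\ell(X_{J+1})$, which is within $T^{-1/2}$ of $\ell(z)$. For $j\ge1$ we have $|h_j|\le\frac H8(X_j-X_j')^2$, so $\mathbb E[h_j^2\mid\psi]=O(H^24^{-j})$. Now (5) gives (7) with $\varepsilon=2T^{-1/2}+O(\eta(1+H^2))$. Take $\eta=\sqrt{n/T}/(1+H)$. □

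### Gaussian Rounding and Optimal Regret for Polynomial Horizons

A learner that may predict mixed states gains from convexity by averaging its ensemble. We now recover part of this gain with a pure state. The idea is to condition on a noisy observation and then draw a Gaussian vector with the posterior's first two moments. Conditioning before rounding is familiar from semidefinite hierarchies (Barak, Raghavendra, and Steurer 2011). The use of Gaussian observations to make the covariance small follows Eldan (2020).

Fix an ensemble $\mu$ and $s>0$. Since $0\le\operatorname{Tr}\Sigma\le1$, identity (1) provides a strength $s'\in[s,2s]$ at which $\mathbb E\operatorname{Tr}\Sigma^2\le1/s$.

> **Algorithm 2** Gaussian rounding of $\mu$ with parameter $s$
>
> 1. Draw $\psi\sim\mu$ and an observation $Y$ of strength $s'$.
> 2. Draw $v\in\mathbb R^{2d}$ from the Gaussian law with mean $a(Y)$ and covariance $\Sigma(Y)$.
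> 3. Return $\phi=v/\|v\|$.

**Lemma 2.** *For every measurement $E$,*
$$\mathbb E\,\Big|\langle E\rangle_\phi-\mathbb E\big[\langle E\rangle_\psi\mid Y\big]\Big|\le\frac7{\sqrt s}.$$

*Proof.* Let $A$ be real symmetric with $\|A\|\le1$. Given $Y$, the variable $v^{\mathsf T}Av$ has the same mean as $\psi^{\mathsf T}A\psi$. Its variance is
$$4a^{\mathsf T}A\Sigma Aa+2\operatorname{Tr}[(A\Sigma)^2],$$
and $\operatorname{Tr}[(A\Sigma)^2]\le\operatorname{Tr}\Sigma^2$.

To bound the first term, let $g=Aa(Y)$. As a function of $Z$ for fixed $\psi$, it has norm at most 1 and Jacobian $\sqrt{s'}A\Sigma$. Given $Y$, both $g$ and $\operatorname{div}g$ are constant, while $Z=Y-\sqrt{s'}\psi$ has covariance $s'\Sigma$. Applying (2) for each $\psi$,
$$s'\,\mathbb E[g^{\mathsf T}\Sigma g]=\mathbb E\operatorname{Var}(Z^{\mathsf T}g\mid Y)\le\mathbb E(Z^{\mathsf T}g-\operatorname{div}g)^2\le1+s'\,\mathbb E\operatorname{Tr}\Sigma^2.$$
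Therefore $\mathbb E\operatorname{Var}(v^{\mathsf T}Av\mid Y)\le10/s$.

The case $A=I$ gives $\mathbb E\big|\|v\|^2-1\big|\le\sqrt{10/s}$. Almost surely $v\ne0$, and $|\phi^{\mathsf T}A\phi-v^{\mathsf T}Av|\le\big|\|v\|^2-1\big|$. Taking $A$ to be the real form of $E$, the total error is at most $2\sqrt{10/s}$. □

By (4), an observation of strength $nm$ costs the regularizer no more than we allow for $m$ copies. Yet its rounding error is smaller than the sampling error of $m$ copies by a factor of order $\sqrt n$. This lets us space the levels by a power of $n$ instead of a factor of two.

**Theorem 2.** *With suitable parameters and rounding rule, Algorithm 1 has $\mathbb E[\mathrm{regret}_T]=O(L\kappa\sqrt{nT})$ for convex $L$-Lipschitz losses.*

*Proof.* Let $B=\lfloor n^{1/14}\rfloor$. If $B<5$, then $n$ is bounded. If $\ln T>B^2$, then $\kappa=\Omega(\log^2n)$. In both cases Theorem 1(a) gives the claim. So assume $B\ge5$ and $\ln T\le B^2$, which implies $T\le d$.

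**Parameters.** Let $\eta=\frac12\sqrt{n/T}$, and let $k\ge0$ be the least integer with $\eta B^{k+7}>1$. Then $k=O(\kappa)$, and $\eta B^{k+6}\le1$ if $k\ge1$. Set
$$m_i=B^{2i}\quad(0\le i\le k),\qquad m_{k+1}=B^{2k+6},\qquad r_i=B/\sqrt{m_i}.$$
Use the experiments $(2m_i,4nm_i)$ with weights $w_i=1/m_i$, for $0\le i\le k+1$. By (4), $\max\Phi\le4n(k+2)$.

Put $p_i=8\eta B^{i+3}$ for $0\le i<k$, and let $\zeta=\sum_{i<k}p_i$ and $p_k=1-\zeta$. Then $\zeta=0$ if $k=0$, and otherwise
$$\zeta\le16\eta B^{k+2}\le16B^{-4}.\tag{8}$$
The rule $\pi(\mu)$ picks $i\in\{0,\dots,k\}$ with probability $p_i$ and runs Algorithm 2 with $s=nm_i$. By Lemma 1, it suffices to prove (7) with $\varepsilon=O((k+1)\eta)$.

**The learner's loss.** Fix $\mu,\nu$ and $f(\psi)=\ell(z)$, where $z=\langle E\rangle_\psi$. For $0\le i\le k+1$, let $Y_i$ be an observation of the strength $s_i'\in[nm_i,2nm_i]$ that Algorithm 2 selects for $\mu$. Take these observations independent given $\psi$. Define
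$$z_i=\mathbb E_\mu[z\mid Y_i],\qquad G_i=\mathbb E_\mu\ell(z)-\mathbb E_\mu\ell(z_i).$$
When $\psi\sim\nu$, the symbol $z_i$ denotes this same function of $Y_i$.

A stronger observation simulates a weaker one, so Jensen's inequality gives $0\le G_i\le G_{i-1}$. Since $B^7\le\sqrt n$, we have $p_i/\sqrt{nm_i}\le8\eta$ for every $i\le k$. For $i=k$ this uses $\eta B^{k+7}>1$. Lemma 2 now yields

$$\mathbb E_{\pi(\mu)}f\le\mathbb E_\mu f-\sum_{i\le k}p_iG_i+56(k+1)\eta.\tag{9}$$

**Tangent lines.** Measure copies of $\psi$ with $E$. Let $X_i$ be the average of the first $m_i$ outcomes and $X_i'$ the average of the next $m_i$. Each is within $r_i$ of $z$, except with probability at most $\delta=2e^{-2B^2}\le2/T^2$.

Let $\hat z_i$ be the point of $[X_i-r_i,X_i+r_i]$ nearest to $z_i$. It lies in $[0,1]$. Fix subgradients $\ell'(x)\in[-1,1]$ and define
$$\Lambda_i(x)=\ell(\hat z_i)+\ell'(\hat z_i)(x-\hat z_i),\qquad\Delta_i=\ell(z)-\Lambda_i(z)\in[0,2].$$

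Suppose $|X_i-z|\le r_i$. Then $|\hat z_i-z|\le2r_i$, so $\Delta_i\le4r_i$. Also $\hat z_i$ lies between $z_i$ and $z$, so convexity gives $\Delta_i\le\ell(z)-\ell(z_i)-\ell'(z_i)(z-z_i)$. The last expression is always nonnegative and has mean $G_i$ under $\mu$. Hence

$$\mathbb E_\mu\Delta_i\le\min\{G_i,4r_i\}+2\delta,\qquad\mathbb E_\mu\Delta_i^2\le4r_iG_i+4\delta.\tag{10}$$

The variable $\Lambda=(1-\zeta)\Lambda_k(z)+\zeta\Lambda_{k+1}(z)$ never exceeds $\ell(z)$. By (8), $4\zeta r_{k+1}\le64\eta$. Therefore

$$\mathbb E_\nu f\ge\mathbb E_\nu\Lambda,\qquad\mathbb E_\mu\Lambda\ge\mathbb E_\mu f-p_kG_k-O(\eta).\tag{11}$$

**Statistics.** Let $h_0=\Lambda_0(X_0')$. For $1\le i\le k+1$, let $\tilde h_i$ be $(\Lambda_i-\Lambda_{i-1})(X_i')$ clipped to $[-5r_{i-1},5r_{i-1}]$. Put $h_i=\tilde h_i$ for $1\le i\le k$, and $h_{k+1}=\zeta\tilde h_{k+1}$. Each $h_i$ uses $2m_i$ copies and observations of total strength at most $4nm_i$. It is thus a statistic of experiment $i$.

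Given $\psi$, the average $X_i'$ is independent of $(\Lambda_{i-1},\Lambda_i)$. Conditionally on $\psi$ and these two lines, the unclipped variable has mean $\Delta_{i-1}-\Delta_i$ and variance at most $1/m_i$. Its absolute value is always at most 4. When $X_{i-1},X_i,X_i'$ are all within their radii of $z$, it is at most $4r_{i-1}+2r_i\le5r_{i-1}$. So clipping changes its mean by at most $12\delta$ and does not increase its second moment. Under either ensemble, then,

$$\Big|\mathbb E\Lambda-\sum_{i=0}^{k+1}\mathbb Eh_i\Big|\le12(k+1)\delta.\tag{12}$$

We apply (6) to $h_i$ with $\theta_i=\eta m_i=\eta/w_i$.

- For $i=0$, we have $\theta_0|h_0|\le2\eta\le1$ and $\theta_0\mathbb E_\mu h_0^2\le4\eta$.
- For $1\le i\le k$, we have $\theta_i|h_i|\le5\eta B^{i+2}\le1$. By (10) and $m_i\le\eta^{-2}\le2T$,
$$\theta_i\mathbb E_\mu h_i^2\le\eta m_i\big(8r_{i-1}G_{i-1}+8\delta+1/m_i\big)=p_{i-1}G_{i-1}+O(\eta).$$
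- For $i=k+1$, the statistic vanishes if $k=0$. Otherwise (8) gives $\theta_i|h_i|\le5\zeta\eta B^{k+7}\le80B^{-3}\le1$ and $\theta_ih_i^2\le25\eta\zeta^2B^8=O(\eta)$.

Adding these estimates and using (11) and (12), we find
$$\mathbb E_\nu f\ge\mathbb E_\mu f-\sum_{i\le k}p_iG_i-\frac1\eta\sum_iw_iD_i(\nu\|\mu)-O((k+1)\eta).$$
Subtract this from (9). The terms $p_iG_i$ cancel, and (7) follows. □

### Lower Bounds for Pure State Prediction

The adversary below makes the learner pay repeatedly for the same $n$ qubits. Some of its measurements force a pure prediction to commit to certain signs. The others ask about products of signs, on which a committed learner cannot hedge.

The encoding is a random access code (Ambainis et al. 2002), built from random hyperplanes (Goemans and Williamson 1995) and the sampling argument of Newman (1991). Reading signs against a reference coordinate also appears in Meyer et al. (2025).

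**Theorem 3.** *For every learner that predicts pure states, there is a fixed sequence of measurements and losses $\ell_t(x)=L|x-b_t|$ on which $\mathbb E[\mathrm{regret}_T]=\Omega(L\sqrt{\kappa nT})$.*

*Proof.* It suffices to give a random sequence that is independent of the learner. If $\kappa<20$, the standard construction works. Measure each qubit in the computational basis for $\lfloor T/n\rfloor$ rounds, with uniform labels $b_t\in\{0,1\}$. The basis state of majority labels beats any learner by $\Omega(\sqrt{nT})$ in expectation. Here and below, leftover rounds use $E_t=I/2$.

Now let $\kappa\ge20$, which forces $n>100$. Set
$$K=\lfloor\kappa/20\rfloor,\quad R=n^3,\quad N=R^K,\quad m=\lfloor n/2\rfloor,\quad T'=\lfloor T/K\rfloor.$$
Then $K+1\le n$, $N\le d^{3/20}$ and $mN\le T'$.

**Hidden signs.** Take $m$ complete $R$-ary trees of depth $K$. Let $V_k$ be the set of nodes of depth $k$, and $M_k=|V_k|=mR^k$. Give each node $v$ an independent uniform sign $\sigma_v$. If $v$ has parent $u(v)$, put $\tau_v=\sigma_v\sigma_{u(v)}$. The $\tau_v$ are again independent and uniform.

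Number the leaves of each tree by $1,\dots,N$. For $g\in\mathbb R^N$, let $S_v(g)=\operatorname{sign}\sum_i\sigma_ig_i$, where $i$ runs over the leaves of the subtree at $v$. If $g$ is standard Gaussian and $v\in V_k$ has root $r$, then $\mathbb E\,S_r(g)S_v(g)=\frac2\pi\arcsin R^{-k/2}$.

Draw $\Gamma=128N^2$ independent Gaussian vectors $g^1,\dots,g^\Gamma$, shared by all the trees. By Hoeffding's inequality, an empirical average of $S_rS_v$ deviates from its mean by more than $N^{-1/2}/8$ with probability at most $2e^{-N}$. A tree has $2^N$ patterns of leaf signs and at most $2N$ nodes. By a union bound, we can fix the vectors so that none of the signed sums vanishes and, for all signs, all $k\ge1$ and all $v\in V_k$,

$$\tfrac12R^{-k/2}\le\frac1\Gamma\sum_jS_r(g^j)S_v(g^j)\le R^{-k/2}.\tag{13}$$

**The comparator.** Choose orthonormal vectors $e_*$, $e_u$ for each non-leaf node $u$, and $e_{j,y}$ for $j\le\Gamma$ and $y\in\{\pm1\}^{V_0}$. Their number is at most $mN+2^m\Gamma\le d$. With $q=1/(2K+2)$ and $y(j)=(S_r(g^j))_{r\in V_0}$, define the unit vector

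$$\psi=\sqrt q\,e_*+\sum_{k<K}\sqrt{\frac q{M_k}}\sum_{u\in V_k}\sigma_ue_u+\frac1{\sqrt{2\Gamma}}\sum_je_{j,y(j)}.$$

For $k\ge1$ and $v\in V_k$ with root $r$, let $W_v$ be the diagonal matrix with entry $y_r\sigma_vS_v(g^j)$ at $e_{j,y}$ and zero elsewhere. It depends on the signs only through the products $\sigma_v\sigma_i$ for leaves $i$ of the subtree at $v$. It is therefore determined by the values of $\tau$ at depths greater than $k$. By (13),

$$\beta_k/2\le\sigma_v\langle W_v\rangle_\psi\le\beta_k,\qquad\text{where }\beta_k=\tfrac12R^{-k/2}.\tag{14}$$

**The adversary.** The game has phases $k=K,K-1,\dots,1$, in this order, each of $T'$ rounds. In phase $k$ write
$$M=M_{k-1},\quad\beta=\beta_k,\quad\delta=\tfrac14\sqrt{M_k/T'}\le\tfrac14,\quad\gamma=(K+1)\sqrt{m/R}\le1/\sqrt2.$$
Note that $\gamma q/\sqrt M=\beta$. For a unit vector $\phi$, let $c_u=\overline{\phi_*}\,\phi_u$. In each round the adversary selects one of the following four functions of $\phi$, each with probability $\frac14$ and with fresh randomness.

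1. $|\phi_*|^2-q$.
2. $\sum_{u\in V_{k-1}}\epsilon_u(|\phi_u|^2-q/M)$, with independent uniform signs $\epsilon_u$.
3. $\operatorname{Im}c_u$, with $u$ uniform in $V_{k-1}$.
4. $\gamma\operatorname{Re}c_{u(v)}-\xi\langle W_v\rangle_\phi$, with $v$ uniform in $V_k$ and $\xi$ a sign of mean $\delta\tau_v$.

Each function equals $\langle A\rangle_\phi$ for a Hermitian $A$ with $\|A\|\le2$. The adversary plays $E_t=(2I+A)/4$ and $b_t=\frac12$, so the loss is $|\langle A\rangle_\phi|/4$.

At $\psi$ the first three functions vanish. By (14), the fourth has absolute value $\beta-\xi\tau_v|\langle W_v\rangle_\psi|$. Thus

$$\mathbb E|\langle A\rangle_\psi|\le\tfrac14\beta(1-\delta/2).\tag{15}$$

**Purity forces commitment.** Fix a unit vector $\phi$, and let $P_1,P_2,P_3$ be the mean absolute values of the first three functions. For $x,y\ge0$ we have $\sqrt{xy}\ge1-|x-1|-|y-1|$. Taking $x=|\phi_*|^2/q$ and $y=M|\phi_u|^2/q$ gives
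$$\Big(\frac q{\sqrt M}-|\operatorname{Re}c_u|\Big)_+\le P_1+\sqrt M\,\Big||\phi_u|^2-\frac qM\Big|+|\operatorname{Im}c_u|.$$
The average of the middle term over $u\in V_{k-1}$ is at most the Euclidean norm of the vector $(|\phi_u|^2-q/M)_u$. By Khintchine's inequality, this norm is at most $\sqrt2P_2$. Multiplying by $\gamma$, we get

$$\frac1M\sum_{u\in V_{k-1}}\big(\beta-\gamma|\operatorname{Re}c_u|\big)_+\le P_1+P_2+P_3.\tag{16}$$

**The learner's loss.** Consider a round of phase $k$. Condition on the values of $\tau$ at depths greater than $k$, on the adversary's selections in all earlier rounds, and on the learner's randomness. This fixes the prediction $\phi$ and every $W_v$ with $v\in V_k$. Let $\hat\tau_v$ be the conditional mean of $\tau_v$.

Every random sign $\xi$ satisfies $\mathbb E|a-\xi y|\ge(1-|\mathbb E\xi|)|a|$ for real $a,y$. So at node $v$ the fourth function has mean absolute value at least
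$$(1-\delta|\hat\tau_v|)\,\gamma|\operatorname{Re}c_{u(v)}|\ \ge\ (1-\delta|\hat\tau_v|)\,\beta-\big(\beta-\gamma|\operatorname{Re}c_{u(v)}|\big)_+.$$
Average over $v$, use (16), and remove the conditioning:

$$\mathbb E|\langle A\rangle_\phi|\ge\tfrac14\beta\Big(1-\frac\delta{M_k}\sum_{v\in V_k}\mathbb E|\hat\tau_v|\Big).\tag{17}$$

The only evidence about $\tau_v$ is the signs $\xi$ already drawn at $v$. Their number $N_v$ is independent of $\tau_v$ and has mean at most $T'/(4M_k)$. Given $N_v$, the mean of $|\hat\tau_v|$ is the total variation distance between $N_v$ independent signs of mean $\delta$ and $N_v$ of mean $-\delta$. The relative entropy per sign is at most $4\delta^2$, so Pinsker's inequality bounds this distance by $\delta\sqrt{2N_v}$. Hence $\mathbb E|\hat\tau_v|\le\frac14$.

By (15) and (17), in every round of every phase the learner's expected loss exceeds that of $\psi$ by at least $\beta\delta/64=\sqrt{m/T'}/512$. The total is $K\sqrt{mT'}/512=\Omega(\sqrt{\kappa nT})$. □

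Theorems 1–3 prove the bounds in the introduction. Since $\log_nd=n/\log_2n$ is unbounded, they have the following consequence.

**Corollary 4.** *Let $n\to\infty$ and $T=T(n)\ge n$. Then $\mathcal R=\Theta(L\sqrt{nT})$ if and only if $T\le n^{O(1)}$. For all $T\ge2^n$,*
$$\Omega\big(Ln\sqrt{T/\log n}\big)\le\mathcal R\le O\big(Ln\sqrt{T\log n}\big).$$

Our algorithms optimize over a net of size exponential in $d$, whereas the algorithm of Yang et al. runs in time polynomial in $d$. A routine reduction shows that polynomial time cannot be expected for the guarantee studied here.

**Proposition 5.** *Let $\alpha>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner that outputs the coordinates of $\phi_t$ in time $\mathrm{poly}(d,T)$ has expected regret at most $\mathrm{poly}(d)\,T^{1-\alpha}$ for the absolute loss.*

*Proof.* It is NP-complete to decide whether there are signs $\sigma_1,\dots,\sigma_M$ with $\sigma_i+\sigma_j+\sigma_k=1$ for every triple in a given list (Schaefer 1978). Take $d=O(M)$, $q=1/(M+1)$ and $c_u=\overline{\phi_0}\phi_u$. Consider the functions $|\phi_u|^2-q$ and $\operatorname{Im}c_u$ for $0\le u\le M$, and $\operatorname{Re}(c_i+c_j+c_k)-q$ for each triple.

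A solution gives the state $\sqrt q\,(1,\sigma_1,\dots,\sigma_M)$, at which all these functions vanish. Conversely, suppose all have absolute value at most $q/100$. Then each $\operatorname{Re}c_u$ is within $q/50$ of $\pm q$, and these signs form a solution.

Play uniformly random functions from the list, encoded as measurements as in Theorem 3. If a solution exists and $T$ is a large enough polynomial, Markov's inequality shows that some prediction meets all the tolerances with probability at least $\frac12$. The resulting signs can be checked directly. □

## Summary and Future Work

We have bounded the loss that a pure-state learner actually pays, for all convex Lipschitz losses. Its minimax regret is $\Theta(L\sqrt{nT})$ exactly when the horizon is polynomial in $n$. For $T\ge2^n$ it is $Ln\sqrt T$ up to a factor $O(\sqrt{\log n})$ in either direction. So the factor $2^n$ of Yang et al. can be reduced exponentially even for this stronger kind of guarantee, but in general not to the $\sqrt n$ of mixed predictions.

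Two questions remain. At superpolynomial horizons our upper and lower bounds differ by a factor of order $\min\{\sqrt\kappa,\log n\}$, and we do not know the exact rate. Also, our algorithms are not practical, and their constants are large. It would be useful to find families of measurements that avoid Proposition 5 and admit efficient learners with the same regret.
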